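# Minimal Model Reasoning under Strong Acyclicity: Mind the Frontier!

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept satisfiability in minimal models is undecidable for EL. Di Stefano, Manière, Ortiz and Šimkus (KR 2025) bring it down to NExp by *strong acyclicity*, and ask whether acyclicity also helps for tuple-generating dependencies (TGDs). We determine how far their bound extends, under the unique name assumption. For strongly acyclic, constant-free TGDs with at most one frontier variable, the problem remains NExp-complete and its data complexity is in AC⁰. With two frontier variables it becomes N2Exp-complete, and NP-complete in data complexity. If one rule may also have ⊤ as its body, it is undecidable for a fixed rule set with an acyclic dependency graph. The lower bounds come from gadgets in which minimality simulates nominals and disjunction without recursion. We also show that strongly acyclic ELIO is NP-complete in data complexity, but P-complete at modal depth one. No ABox-independent normalization to depth one can preserve both strong acyclicity and minimal model reasoning.

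## 1 Introduction

Under the minimal model semantics, a fact holds only if the knowledge base (KB) gives a reason for it. Asking whether a fact is *possible* therefore has a hidden universal part: the reason for the fact must not be satisfied in any other way.

**Example 1.** Take the inclusion Patient ⊑ ∃treatedBy.Doctor and the assertion Patient(ann). Some minimal model contains treatedBy(ann, bob). In every such model, *all* doctors who treat ann are equal to bob, since otherwise the fact could be dropped.

Di Stefano et al. (2025) turn this effect into an undecidability proof for the description logic (DL) EL. Their *flooding* technique uses cyclic inclusions to spread a local event over the whole model. When they forbid cycles, the complexity falls. Strongly acyclic EL and ELIO⊥ are NExp-complete. The weakly acyclic versions are NExp^NP-complete, and Σ₂ᴾ-complete in data complexity. They give no separate data complexity bound for strong acyclicity, and leave open whether acyclicity and pointwise minimization are useful for *tuple-generating dependencies* (TGDs).

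Classically, strongly acyclic (that is, non-recursive) TGDs behave well: query answering is NExp-complete, and in AC⁰ in data complexity (Lukasiewicz et al. 2015). Less is known under minimization. The hardness results of Alviano, Morak and Pieris (2017) concern classes of TGDs with recursion and default negation. Hernich (2011) proves that universal queries over unions of minimal solutions are tractable, for a single layer of TGDs with so-called packed heads.

There is a natural reason to expect tractability in general. Without recursion, a goal depends on boundedly many facts, each of which seems to constrain only its own neighbourhood, as in Example 1. All other existential witnesses could then be chosen fresh. We show that this is correct for one *frontier* variable (a variable shared by body and head) and fails for two. Our contributions are as follows; the unique name assumption is made throughout.

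- We construct non-recursive TGDs with two frontier variables and a fixed set of facts whose presence in a minimal model confines an entire predicate to given individuals. Closed predicates are a known source of hardness (Lutz, Seylan and Wolter 2013); here minimality alone provides them. We obtain NP-hardness in data complexity, N2Exp-hardness in combined complexity, and undecidability if ⊤ may be a rule body.
- We prove that the ingredients are necessary. For strongly acyclic, constant-free TGDs with one frontier variable, the problem is first-order definable. For strongly acyclic rules that repeat no predicate in a head, it is in P in data complexity.
- We show that strongly acyclic ELIO TBoxes cannot be normalized to modal depth one independently of the ABox. In particular, the translation given for Proposition 1 of Di Stefano et al. (2025) does not preserve minimal models. Their NExp bound survives, as we prove it without normalization.

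| Strongly acyclic language | Data | Combined |
|---|---|---|
| EL, ELI⊥, frontier-one TGDs | in AC⁰ | NExp |
| ELIO⊥ of modal depth one | P | NExp |
| ELIO, ELIO⊥ | NP | NExp |
| TGDs, already with frontier two | NP | N2Exp |
| The same, with ⊤ allowed in bodies | undecidable | undecidable |

*Table 1: The entries P, NP, NExp and N2Exp denote completeness. The NExp entries for DLs, and hence all NExp lower bounds, are due to Di Stefano et al. (2025).*

## 2 Preliminaries

A *rule* has the form φ → ∃z̄ ψ. Its *body* φ and *head* ψ are non-empty conjunctions of atoms of positive arity over variables and individuals. The head variables outside z̄ must occur in φ, and form the *frontier*. A *TGD* is a rule without individuals. It is *guarded* if one body atom contains all body variables, and *frontier-one* if its frontier has at most one variable (cf. Baget et al. 2011). A *constraint* is a *denial* φ → ⊥ or an *equality* φ → x = c, with x a variable of φ and c an individual. A KB 𝒦 = (𝒯, 𝒜) consists of a finite set 𝒯 of rules and constraints and a finite set 𝒜 of facts over individuals, the ABox.

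Every domain contains the countably many individuals, each denoting itself. We view an interpretation as a set of facts over its domain. A model is *minimal* if no proper subset is a model over the same domain. MinModSat asks whether a given KB has a minimal model in which the unary predicate Goal is non-empty. A goal concept C other than ⊤ is handled by adding C ⊑ Goal. In *data complexity*, 𝒯 is fixed.

ELIO⊥ concepts are built from concept names, nominals {c}, ⊤ and ⊥ using ⊓, ∃r and ∃r⁻. Dropping the letter O, I or the symbol ⊥ excludes nominals, inverse roles or ⊥, respectively. The *modal depth* is the nesting depth of ∃. An inclusion C ⊑ D translates as usual into constraints and rules with at most one frontier variable. We replace a nominal {c} in C by a fresh name O_c and assert O_c(c); then O_c denotes {c} in every minimal model. A nominal in D gives an equality if it is a top-level conjunct, and an individual in the head otherwise. An unsatisfiable D gives a denial.

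The *dependency graph* has an edge from every body predicate of a rule to every head predicate of that rule. A KB is *acyclic* if this graph is, where we allow bodies to use the atom ⊤(x), true of all elements. It is *strongly acyclic* if, in addition, no body uses this atom. This covers the strongly acyclic ELIO⊥ KBs of Di Stefano et al. (2025), and the DL KBs in our lower bounds also meet their definition. The *level* of a predicate, or of one of its facts, is the length of a longest path ending in that predicate.

**Definition 1.** A *trigger* in I is a rule with an assignment to its frontier that extends to a homomorphism from the body to I. A *match* of the trigger in I extends the assignment to a homomorphism from the head to I. A match *uses* the facts in its image and *avoids* all others. The trigger *needs* f in I if it has a match and all its matches use f.

The next lemma is a version of the known agreement of global and pointwise minimization under acyclicity (Di Stefano and Šimkus 2024).

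**Lemma 1.** *A model I of an acyclic KB is minimal iff every fact in I ∖ 𝒜 is needed by some trigger in I.*

*Proof.* If no trigger needs f ∈ I ∖ 𝒜, then I ∖ {f} is a model, since deleting facts creates no triggers and violates no constraints. Conversely, let J ⊊ I be a model and let f ∈ I ∖ J have least level. A trigger that needs f has only predicates of lower level in its body, so it is a trigger in J. Its match in J avoids f, a contradiction. ∎

**Lemma 2.** *Every model of a strongly acyclic KB contains a minimal model. For such KBs, MinModSat is in N2Exp, and in NP in data complexity. It is in NExp if all frontiers have at most one variable.*

*Proof.* Order the rules so that ρ precedes ρ′ whenever a head predicate of ρ occurs in the body of ρ′. Given a model I, start from 𝒜 and process the rules in this order. For each trigger of the current rule, add the facts of one match in I. The result is a model J ⊆ I with finitely many facts. It contains a minimal model, and equals I if I is minimal.

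If n elements occur so far, a rule with k frontier variables adds at most |𝒯|·nᵏ facts and elements. So |J| is at most doubly exponential in |𝒦|, polynomial for fixed 𝒯, and singly exponential if always k ≤ 1. Guess J, and check modelhood, the goal and the condition of Lemma 1 in time (|J| + |𝒦|)^O(|𝒯|). ∎

## 3 Hardness of MinModSat without Cycles

This section proves our three main results. Their upper bounds follow from Lemma 2.

**Theorem 1.** *MinModSat is NP-complete in data complexity for strongly acyclic ELIO and for strongly acyclic TGDs. For TGDs, hardness holds already with guarded rules and predicates of arity at most two.*

**Theorem 2.** *MinModSat for strongly acyclic TGDs is N2Exp-complete. Hardness holds already when frontiers and arities are at most two.*

**Theorem 3.** *MinModSat is undecidable for a fixed acyclic set of TGDs with frontiers and arities at most two, in which exactly one rule uses ⊤.*

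Fix distinct individuals e and e′. Every KB in this section includes the assertion E(e), and E occurs in no other assertion and in no head. Thus E denotes {e} in all minimal models.

A *gadget* extends an acyclic KB 𝒦 to a KB 𝒦′ by adding rules, possibly constraints, and a set Γ of assertions. It also specifies a set F of *requested facts*, which are not asserted. The new heads, Γ and F use only fresh predicates, and these do not occur in the new rule bodies. So 𝒦′ is acyclic.

The gadget *enforces* a property Π if the minimal models of 𝒦′ that contain F, restricted to the old predicates, are exactly the minimal models of 𝒦 that satisfy Π. Old facts can only be needed by old rules. By Lemma 1, it therefore suffices to prove:

- **(a)** If I is a minimal model of 𝒦 satisfying Π, then I ∪ Γ ∪ F is a model of 𝒦′ in which every fact of F is needed.
- **(b)** Every minimal model of 𝒦′ that contains F satisfies Π.

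### 3.1 From Two Frontier Variables to Nominals

We begin with the smaller gadget, which enforces an equality φ → w = d. The idea is that any violation should make a requested fact B(e) redundant. The obstacle is that the violating element could itself become the reason for B(e). Two more requested facts prevent this.

The rules are as follows, where s ranges over {1, 2}:

(1) φ ∧ E(x) → ∃z₁z₂h₁h₂ [ M(h₁,h₂) ∧ ⋀ₛ ( Rₛ(w,zₛ) ∧ L(zₛ,hₛ) ∧ L(x,hₛ) ∧ B(hₛ) ) ]

(2ₛ) E(x) → ∃v z [ Rₛ(v,z) ∧ L(z,x) ]

(3) E(x) → ∃h₁h₂ [ M(h₁,h₂) ∧ B(h₁) ∧ B(h₂) ]

The frontier of (1) is {w, x}, with x not in φ. We put

Γ = { M(e,e′), M(e′,e), B(e′), L(e,e), L(e,e′), L(e′,e′), R₁(d,e′), R₂(d,e′) },

F = { R₁(d,e), R₂(d,e), B(e) }.

The individual d may be e or e′.

**Lemma 3.** *This gadget enforces φ → w = d.*

*Proof.* For w = d and x = e, the head of (1) has two matches in Γ ∪ F. The match μₛ sends zₛ and hₛ to e, and the other two variables to e′. It avoids R₃₋ₛ(d,e).

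(a) The only possible trigger of (1) has w = d, and is matched by μ₁. The only L-predecessor of e is e, so the unique match of (2ₛ) uses Rₛ(d,e). Rule (3) has two matches, both using B(e).

(b) Let I ⊇ F be a minimal model. Suppose that (1) has a trigger with w = b ≠ d, and fix a match ν of it.

Consider Rₛ(d,e). No trigger of (1) with w ≠ d can use this fact, and the trigger with w = d avoids it through μ₃₋ₛ. So it must be needed by (2ₛ).

It follows that any match of (1) with w ≠ d has hₛ ≠ e. Otherwise its facts Rₛ(w,zₛ) and L(zₛ,e) would form a match of (2ₛ) that avoids Rₛ(d,e).

Hence no trigger of (1) with w ≠ d needs B(e). Rule (3) does not need it either, thanks to ν(h₁) and ν(h₂). Finally, for w = d there is the match z₁ = z₂ = e, h₁ = ν(h₁), h₂ = ν(h₂). Indeed, both facts Rₛ(d,e) are in F, and ν supplies both facts L(e,ν(hₛ)). This match also avoids B(e). So no trigger needs B(e), contradicting Lemma 1. ∎

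### 3.2 From Nominals to Disjunction

Let P be a concept name and c₁, …, cₖ distinct individuals, with k ≥ 1. We now enforce P ⊑ {c₁} ⊔ … ⊔ {cₖ} in ELIO.

**The inclusions.** For s ∈ {1, 2}, abbreviate

X = ∃n₁.B ⊓ ∃n₂.B and Yₛ = ∃p_{s,1}.Bₛ ⊓ … ⊓ ∃p_{s,k}.Bₛ.

For s ∈ {1, 2} and 1 ≤ i ≤ k, we add:

(4) P ⊑ ∃r.( ∃g⁻.{e} ⊓ Y₁ ⊓ Y₂ ⊓ ∃ℓ.∃m.( X ⊓ ∃m⁻.{e} ) )

(5ₛ) E ⊑ ∃g.( Yₛ ⊓ ∃ℓ.∃m.∃nₛ.{e} )

(6) E ⊑ ∃m.X

(7) P ⊓ ∃r.∃p_{s,i}.E ⊑ {cᵢ}

The disjunction is hidden in Yₛ, which can use the fact Bₛ(e) in k different places.

**The assertions.** Take new, distinct individuals u₁, u₂, v₁, v₂ and z_{i,t}, for 1 ≤ i ≤ k and t ∈ {0, 1, 2}. Write v₀ for e. For all s, t and 1 ≤ i, j ≤ k, the set Γ contains:

- B(e′) and Bₛ(e′);
- m(e,uₛ), m(vₛ,uₛ), nₛ(uₛ,e) and n₃₋ₛ(uₛ,e′);
- r(cᵢ,z_{i,t}), g(e,z_{i,t}) and ℓ(z_{i,t},vₜ);
- p_{s,j}(z_{i,t},e) if j = i and t ∈ {0, s}, and p_{s,j}(z_{i,t},e′) otherwise.

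The requested facts are F = { B(e), B₁(e), B₂(e) }.

**Lemma 4.** *This gadget enforces P ⊆ {c₁, …, cₖ}.*

*Proof.* At cᵢ, the head of (4) has a match μ_{i,s} in Γ ∪ F along the r-ℓ-m-path through z_{i,s}, vₛ and uₛ. It avoids B₃₋ₛ(e).

(a) Every trigger of (4) is at some cᵢ and so has a match. Inclusion (7) holds because p_{s,i}(z_{j,t},e) is asserted only for j = i. The matches of (6) go through u₁ or u₂, and both use B(e). The matches of (5ₛ) go through the elements z_{i,0} and z_{i,s}. Their only p_{s,i}-successor is e, so all these matches use Bₛ(e).

(b) Let I ⊇ F be a minimal model. Call an element of P outside {c₁, …, cₖ} an *outsider*, and suppose that one exists. By (7), a match of (4) at an outsider sends none of the p_{s,i}-successors to e. It therefore avoids B₁(e) and B₂(e). A trigger of (4) at cᵢ avoids Bₛ(e) through μ_{i,3−s}. So Bₛ(e) must be needed by (5ₛ).

Take any match of (4) at an outsider, with r-ℓ-m-path through z, v and u. If it sent the nₛ-successor of u to e, then g(e,z) and the relevant part of this match would be a match of (5ₛ) avoiding Bₛ(e). This is impossible for both values of s, so the match avoids B(e). In particular, m(e,u) ∈ I, and u satisfies X without using B(e).

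Thus neither (6) nor a trigger of (4) at an outsider needs B(e). A trigger of (4) at cᵢ has a match along the path through z_{i,0}, e and u, where Y₁ and Y₂ hold at z_{i,0} because B₁(e), B₂(e) ∈ I. This match avoids B(e) too, contradicting Lemma 1. ∎

The two gadgets combine as follows.

**Lemma 5.** *Let 𝒦 be an acyclic KB of TGDs and denials, where the denials contain neither individuals nor ⊤. Given P and c₁, …, cₖ, one can construct in polynomial time an acyclic KB of TGDs in which Goal is satisfiable in a minimal model iff 𝒦 has a minimal model with P ⊆ {c₁, …, cₖ}. The added TGDs do not depend on the ABox, do not use ⊤, and have frontiers of size at most two. All fresh predicates have arity at most two.*

*Proof.* Apply Lemma 4. Remove the individual e from the heads: in (4), replace it by a variable x and add E(x) to the body; in (5ₛ), replace it by the frontier variable. Since E denotes {e}, minimal models are unaffected.

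Replace each denial φ → ⊥ by φ → w = e and φ → w = e′, for a variable w of φ. Constraints are preserved when facts are deleted. So the minimal models of the resulting KB are the minimal models of its constraint-free part that satisfy the equalities. Drop the equalities, and enforce each by a fresh copy of the gadget of Lemma 3.

All requested facts have the form B(e) or R(d,e). Their joint presence is expressed by an ELI concept C: the conjunction of E, the names B, and the concepts ∃R⁻.O_d. Add C ⊑ Goal. ∎

### 3.3 The Reductions

**Proof of Theorem 1.** Encode a graph by the predicates Vert and edge. Assert Cᵢ(cᵢ) for i = 1, 2, 3, and take

Vert ⊑ ∃col.P and Vert ⊓ ∃col.Cᵢ ⊓ ∃edge.∃col.Cᵢ ⊑ ⊥.

The graph is 3-colourable iff this KB has a model with P ⊆ {c₁, c₂, c₃}. By Lemma 2, such a model can be taken minimal. For ELIO, replace ⊥ by {e} ⊓ {e′}, apply Lemma 4, and use the goal E ⊓ B ⊓ B₁ ⊓ B₂. For TGDs, apply Lemma 5, choosing for w the root variable of each denial.

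It remains to make the TGDs guarded. Each body is an ELI concept at a variable w, possibly with a separate atom E(x). Working bottom-up, replace each subconcept ∃r.C of a body by a fresh name N and add the guarded rule ∃r.C ⊑ N. In minimal models, N and ∃r.C coincide.

Every body with a separate atom E(x) also contains Vert(w) or P(w). Assert G(v,e) for each vertex v, and replace Vert ⊑ ∃col.P by

G(v,x) → ∃w [ col(v,w) ∧ P(w) ∧ G′(w,x) ].

In minimal models, G′ = P × {e}. So the separate atom E(x) can be replaced by the guard G(w,x) or G′(w,x), respectively. Triggers and matches correspond to those before the change, and G′(w,e) is needed exactly when P(w) is. By Lemma 1, the answer is unchanged. ∎

**Tilings.** A tiling system (T, H, V) consists of a finite set of tiles and horizontal and vertical compatibility relations. We use two standard consequences of encoding Turing machines by tilings (van Emde Boas 1997).

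1. Given a system, a tile t₀ and a number n in unary, it is N2Exp-hard to decide whether the square of side 2^(2ⁿ) has a tiling with t₀ at the origin.
2. For some fixed system, it is undecidable whether a given word t₀…tₘ starts the bottom row of a tiling of ℕ × ℕ.

For each tile t, assert Isₜ(cₜ). Let τₜ(x,y) abbreviate hi(z,x) ∧ lo(z,y) ∧ tile(z,w) ∧ Isₜ(w), with new variables z, w at each use. Both reductions contain

- Pos(x) ∧ Pos(y) → ∃z w [ hi(z,x) ∧ lo(z,y) ∧ tile(z,w) ∧ P(w) ];
- τₜ(x,y) ∧ next(x,x′) ∧ τ_{t′}(x′,y) → ⊥, for (t,t′) ∉ H;
- τₜ(x,y) ∧ next(y,y′) ∧ τ_{t′}(x,y′) → ⊥, for (t,t′) ∉ V;
- Initₜ(x) ∧ first(y) ∧ τ_{t′}(x,y) → ⊥, for t ≠ t′.

A *chain* is a finite or infinite sequence d₀, d₁, … of elements of Pos with first(d₀) and next(dᵢ,dᵢ₊₁) for all consecutive members. Repetitions are allowed. In a model with P ⊆ {cₜ | t ∈ T}, choose a match of the first rule for each pair (dᵢ,dⱼ), and give position (i,j) the tile named by w. By the denials, this is a tiling, and it puts t at (i,0) whenever Initₜ(dᵢ) holds.

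**Proof of Theorem 2.** We obtain a long chain by repeated squaring, a technique used for TGDs by Calì, Gottlob and Pieris (2012). Assert Pos₀(0), Pos₀(1), first₀(0), last₀(1) and next₀(0,1). Write πⱼ(z,x,y) for hiⱼ(z,x) ∧ loⱼ(z,y). For j < n, add

- Posⱼ(x) ∧ Posⱼ(y) → ∃z [ πⱼ(z,x,y) ∧ Posⱼ₊₁(z) ];
- πⱼ(z,x,y) ∧ firstⱼ(x) ∧ firstⱼ(y) → firstⱼ₊₁(z), and the same rule for last;
- πⱼ(z,x,y) ∧ πⱼ(z′,x,y′) ∧ nextⱼ(y,y′) → nextⱼ₊₁(z,z′);
- πⱼ(z,x,y) ∧ πⱼ(z′,x′,y′) ∧ nextⱼ(x,x′) ∧ lastⱼ(y) ∧ firstⱼ(y′) → nextⱼ₊₁(z,z′).

Use Posₙ and nextₙ as Pos and next, and firstₙ as both first and Init_{t₀}. The KB is strongly acyclic.

By induction on j, every model has a chain of 2^(2ʲ) members for the predicates with index j, ending in lastⱼ. For the induction step, list witnesses for all pairs of members in lexicographic order. Hence a model with P ⊆ {cₜ | t ∈ T} gives the required tiling.

Conversely, with pairwise distinct witnesses z, the relation nextₙ is the successor relation on exactly 2^(2ⁿ) elements. A tiling then determines a model with P ⊆ {cₜ | t ∈ T}, which contains a minimal one by Lemma 2. Now apply Lemma 5. ∎

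**Proof of Theorem 3.** Take the fixed tiling system, and add the rule

⊤(x) → ∃y [ next(x,y) ∧ Pos(y) ].

For the input t₀…tₘ, assert first(a₀), Pos(aᵢ) and Init_{tᵢ}(aᵢ) for i ≤ m, and next(aᵢ,aᵢ₊₁) for i < m. In every model, a₀, …, aₘ extends to an infinite chain. So a model with P ⊆ {cₜ | t ∈ T} gives the required tiling of ℕ × ℕ.

Conversely, given such a tiling, take the individuals as the domain and choose distinct new individuals aᵢ for i > m and zᵢⱼ for i, j ≥ 0. Add to the ABox:

- Pos(aᵢ) and next(aᵢ,aᵢ₊₁) for all i;
- next(x,a₀) for each element x that is not one of the aᵢ;
- hi(zᵢⱼ,aᵢ), lo(zᵢⱼ,aⱼ), tile(zᵢⱼ,cₜ) and P(cₜ), where t is the tile at (i,j).

The denials hold, every trigger has exactly one match, and every added fact is used by a match. By Lemma 1, this is a minimal model. Lemma 5 concludes the proof. ∎

## 4 Where Strong Acyclicity Suffices

Rule (1) connects its witnesses to a second element besides w, and it repeats predicates in its head. The same is true of inclusion (4). We show that removing either feature makes the data complexity tractable. All KBs in this section are strongly acyclic.

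A *support* is a finite set F of facts containing a Goal-fact, together with a trigger t_f in F for each f ∈ F ∖ 𝒜. A model I *respects* it if F ⊆ I and each t_f needs f in I.

**Lemma 6.**
*(i) If a model respects a support, then Goal is satisfiable in a minimal model.*
*(ii) Let I be a minimal model with a Goal-fact, and choose for each f ∈ I ∖ 𝒜 a trigger t_f that needs it. Then I respects a support with these triggers whose size is bounded by a function of 𝒯.*

*Proof.* (i) By Lemma 2, the model contains a minimal model J. We show F ⊆ J by induction on levels. Facts of 𝒜 are in J. For any other f ∈ F, the body of t_f maps to facts of F of lower level. So t_f has a match in J, and this match uses f.

(ii) Start with a Goal-fact. For each f ∉ 𝒜 collected so far, add one image in I of the body of t_f. This gives at most |𝒯| facts, all of lower level than f. The process thus has bounded depth and branching. ∎

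### 4.1 One Frontier Variable

**Theorem 4.** *For each fixed strongly acyclic set of frontier-one TGDs and denials, MinModSat is first-order definable over the ABox, and hence in AC⁰. This covers strongly acyclic ELI⊥ of any modal depth.*

Split each head into its connected components, where atoms are adjacent if they share a variable. This preserves logical equivalence, so we assume that heads are connected.

Let X be a set of facts over a domain whose members we call *base elements*, and let S be a set of base elements. The chase ch_S(X) is obtained by exhaustively firing all triggers that have a frontier value d ∉ S. Firing rule ρ at d adds its head, with each existential variable z replaced by the term sk_{ρ,z}(d). These terms are new elements, called *nulls*. Rules with empty frontier are never fired. The chase grows with X and shrinks as S grows.

Fix a minimal model I. Put W = ch_∅(I), and W_c = ch_{\{c\}}(I) for each base element c. Then I ⊆ W_c ⊆ W, and we have three properties.

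- **(W1)** Some homomorphism W → I fixes all base elements: follow the chase and choose matches in I. So the null-free facts of W are those of I, and W satisfies the denials. Moreover, each trigger in W at a base element or with empty frontier is a trigger in I.
- **(W2)** No fact of W_c contains both c and a null. Indeed, firing at d only adds facts over d and nulls, and nothing is fired at c.
- **(W3)** In W, every null is connected to a base element, since heads are connected.

The difficulty is that fresh witnesses may give a trigger new matches, so that it stops needing a fact. The following lemma finds a trigger for which this does not happen, provided we stop the chase at one element.

**Lemma 7.** *For every f ∈ I ∖ 𝒜, there are a base element c and a trigger in I that needs f in W_c.*

*Proof.* Suppose not. Then, for every c, each trigger in W_c has a match in W_c that avoids f. For triggers in I this is the assumption. By (W1), all other triggers are at nulls, and firing them adds only facts over nulls.

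Define a homomorphism h_c: W → W_c that fixes the base elements, by induction along the chase. When ρ fires at d, it has a trigger at h_c(d) in W_c. Map the new nulls according to a match of this trigger that avoids f. This ensures

h_c(W ∖ {f}) ⊆ W_c ∖ {f}.

By Lemma 1, some trigger t needs f in I. By assumption, t has a match in W ∖ {f}. By (W3), there is therefore a finite set Z ⊆ W ∖ {f} that contains a match of t and in which each null is connected to a base element. Here the connecting paths avoid f, since we can stop them at the first base element. Choose such a Z with as few nulls as possible.

If Z has a null, then some fact of Z contains both a null ν and a base element c. By (W2), h_c(ν) is a base element. So h_c(Z) has the same properties as Z and fewer nulls, a contradiction. Hence Z is null-free, and Z ⊆ I ∖ {f} by (W1). This contradicts the choice of t. ∎

*Proof of Theorem 4.* We claim that Goal is satisfiable in a minimal model iff there are a support F, a set H ⊇ F of facts and a set S of elements, all of size bounded in terms of 𝒯, such that U = ch_S(𝒜 ∪ H) is a model that respects F.

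Sufficiency is Lemma 6(i). For necessity, let I be a minimal model with a Goal-fact. For each f ∈ I ∖ 𝒜, choose c_f and t_f by Lemma 7. Then t_f also needs f in I, so Lemma 6(ii) provides a bounded support F. Let S = {c_f | f ∈ F ∖ 𝒜}. Obtain H from F by adding one match in I for each trigger of I that is at an element of S or has empty frontier.

We have U ⊆ W. By (W1), U satisfies the denials, and its unfired triggers have matches in H. So U is a model. For f ∈ F ∖ 𝒜 we have U ⊆ W_{c_f}, so t_f needs f in U. This proves the claim.

Up to renaming elements outside 𝒜, a choice of F, H and S is given by one of finitely many patterns and a bounded tuple of individuals of 𝒜. The chase takes one pass through the rules, ordered as in Lemma 2. Each null is thus a word of bounded length applied to a base element, and U is first-order interpretable in 𝒜 with that tuple as parameters. That U is a model respecting F is a first-order property of U. Existentially quantifying the tuple and taking the disjunction over all patterns gives the sentence. ∎

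### 4.2 Heads without Repeated Predicates

Repeated predicates are also the source of hardness for deciding whether a fact belongs to a minimal support of a query in a given database (Bienvenu, Figueira and Lafourcade 2026). There they affect combined complexity. Here they affect data complexity.

**Theorem 5.** *Fix a strongly acyclic set of rules and constraints in which no head contains a predicate twice. Then MinModSat is definable in least fixed-point logic (LFP) over the unordered ABox, and hence is in P. For strongly acyclic ELIO and ELIO⊥ of modal depth one, MinModSat is P-complete in data complexity.*

*Proof.* By Lemmas 1 and 6, it suffices to quantify over supports F of bounded size, as above, and test whether some model respects F. We treat the elements of F as individuals.

Let ψ be the head of t_f with its frontier instantiated. Discard F unless ψ has an atom that can be mapped to f. This atom is unique. So a match uses f iff it sends each variable z of the atom to the corresponding argument c of f. Add the equalities ψ → z = c to 𝒯, and add F to 𝒜. What remains is classical satisfiability.

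To decide it, Skolemize the rules and compute the least set of facts and equations t ≈ c that contains the ABox and is closed under the following steps:

- apply a Skolemized rule;
- apply a constraint, deriving an equation or ⊥;
- given t ≈ c, copy a fact with an argument t replaced by c.

Reject iff ⊥ or an equation between distinct individuals is derived. Rejection is sound, since any model can interpret the Skolem functions so that everything derived is true.

If we do not reject, keep the facts whose arguments are individuals or terms t with no equation t ≈ c. These facts satisfy the constraints. Each trigger among them has a match, obtained from its Skolem match by replacing each discarded term by an individual equated with it. So they form a model.

Arguments of facts of level j have depth at most j. All terms therefore have bounded size and can be coded by tuples of fixed length. The closure is then a fixed positive induction over the ABox, as required.

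At modal depth one, splitting top-level conjunctions leaves heads with at most one role atom and distinct concept names. So the upper bound applies.

For P-hardness, we reduce from non-derivability of a target variable from propositional facts and clauses x ∧ y → z. Link each clause to its variables by the roles in₁, in₂ and out. Assert Var for all variables, Must for the facts, Target for the target, and Goal(c) for a new individual c. Take the inclusions

- Var ⊑ ∃val.Value and ∃val.Goal ⊑ True;
- ∃in₁.True ⊓ ∃in₂.True ⊑ Fires and ∃out⁻.Fires ⊑ Must;
- ∃val⁻.Must ⊑ {c} and Target ⊓ True ⊑ ⊥.

They are strongly acyclic, and ⊥ can be replaced by two distinct nominals. By induction on derivations, each derivable variable satisfies Must, has c as a val-successor, and satisfies True. So there is no model if the target is derivable. Otherwise, we get a model by sending the derivable variables to c and all others to a different individual. By Lemma 2, there is then a minimal model, which contains Goal(c). ∎

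## 5 Consequences for Related Techniques

### 5.1 Normalization

Proposition 1 of Di Stefano et al. (2025) states that ELIO⊥ KBs have conservative extensions of modal depth one under the minimal model semantics, with acyclicity preserved. Its proof replaces a complex filler on a right-hand side by a fresh name. This step can create new minimal models.

**Example 2.** Take A ⊑ ∃r.∃s.B and the ABox

{ A(a), r(a,b), r(a,b′), s(b,c), B(c), M(b′) }.

The ABox is a model, so minimal models have no other facts, and none of them satisfies M ⊓ ∃s.B. Now replace the inclusion by A ⊑ ∃r.D and D ⊑ ∃s.B. Adding D(b′) and s(b′,c) to the ABox gives a minimal model in which b′ satisfies M ⊓ ∃s.B.

No other translation of the TBox avoids this problem. The proof needs no complexity-theoretic assumption.

**Theorem 6.** *There are a strongly acyclic ELIO TBox 𝒯 and a concept C with the following property. For no strongly acyclic ELIO⊥ KB (𝒯′, 𝒜′) of modal depth one and ELIO⊥ concept C′ do the instances ((𝒯, 𝒜), C) and ((𝒯′, 𝒜 ∪ 𝒜′), C′) of MinModSat agree on all ABoxes 𝒜 over the predicates of 𝒯.*

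*Proof.* Take 𝒯 and C from Theorem 1. The ABox of that reduction is the disjoint union of the input graph, with all vertices marked, and a fixed structure. By Theorem 5, such a translation would make 3-colourability LFP-definable on unordered graphs. But 3-colourability is not definable even in finite-variable infinitary logic, which contains LFP on finite structures (Dawar 1998). ∎

The NExp upper bound for strongly acyclic ELIO⊥, originally derived through normalization, still holds by Lemma 2.

### 5.2 Pointwise Minimization

A model is *pointwise minimal* if no smaller model is obtained by deleting only facts that involve one fixed element (Di Stefano, Ortiz and Šimkus 2023). By Lemma 1 and its proof, every non-minimal model of an acyclic KB has a single fact that can be deleted. The two notions of minimality thus agree on acyclic KBs, and Theorems 1–3 hold for pointwise minimal models as well.

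## 6 Conclusion

The NExp bound for strongly acyclic DLs extends to frontier-one TGDs, where the data complexity is even in AC⁰. It does not extend to frontier two. There, minimality simulates closed predicates, and the guess-and-check procedure of Lemma 2 is optimal in both combined and data complexity. For these TGDs, the restriction on ⊤ in the definition of strong acyclicity is essential for decidability, and pointwise minimization does not lower the complexity.

Two questions remain. We do not know whether frontier-one TGDs stay decidable when the dependency graph is acyclic but ⊤ is allowed. Also, our P-hardness proof uses nominals, so constant-free TGDs without repeated head predicates might have lower data complexity than Theorem 5 gives.
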